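# Learning Infinitely Smooth Functions under the Uniform Distribution Takes $\exp(d^{1-o(1)})$ Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies regression under the uniform distribution on the $d$-dimensional unit cube, for functions whose partial derivatives of all orders are bounded by one. The class is known to be hard to recover in the uniform norm, but the functions behind that result are easy to learn in mean square. We first show that for every fixed mean squared error below the trivial value $1$, the sample complexity is $\exp(d^{1-o(1)})$. The lower bound holds without noise, even for randomized learners that adaptively evaluate arbitrary linear functionals. Our method builds a smooth partition of unity with very small cells from the output probabilities of a noisy beam search. We then give an algorithm showing that the best advantage over the zero predictor with $n$ examples is $\sqrt{(\ln n)/d}$, up to a factor $d^{o(1)}$, whenever $(d+1)^2\le n\le e^d$. Finally, we show that error of order $1/(d\ln d)$ requires $2^{\Omega(d)}$ examples.

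## 1 Introduction

Smoothness is the standard remedy for high dimension in nonparametric regression. With $s$ bounded derivatives the squared error decays like $n^{-2s/(2s+d)}$, so the dimension leaves the exponent as $s\to\infty$. This rate hides constants that depend on $s$ and $d$, and it does not say how many examples are needed before the error starts to fall. We study that number for infinitely smooth functions.

**Problem setting.** Let $\mu$ be the uniform distribution on $Q=[-\frac12,\frac12]^d$, let $\|\cdot\|$ be the norm of $L_2(\mu)$, and let
$$\mathcal F_d=\{f\in C^\infty(Q):\ |\partial^\nu f(x)|\le 1\text{ for all }x\in Q,\ \nu\in\mathbb N_0^d\}.$$
A learner receives $n$ independent examples $(X_j,f(X_j))$ with $X_j\sim\mu$ and outputs any function $\hat f$. The *minimax risk* is
$$R(n,d)=\inf_{\text{learners}}\ \sup_{f\in\mathcal F_d}\mathbb E\|\hat f-f\|^2 .$$
The zero predictor has risk $1$. The *sample complexity* $n(\alpha,d)$ is the least $n$ with $R(n,d)\le\alpha$.

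We prove our lower bounds against stronger learners. These are randomized, and they observe the exact values of $n$ linear functionals of $f$, each chosen after seeing the earlier values. Their minimax risk is denoted by $R^{\rm lin}(n,d)$. Clearly $R^{\rm lin}\le R$.

**Motivation.** For recovery in the uniform norm, Novak and Woźniakowski proved the following.

**Theorem 1 ([1]).** *A deterministic algorithm that evaluates fewer than $2^{\lfloor d/2\rfloor}$ continuous linear functionals has worst-case uniform error at least $1$ on $\mathcal F_d$.*

Kunsch [2] extended the exponential bound to randomized algorithms, at a small constant error. Neither result applies to prediction. The hard functions of [1] are bounded multilinear polynomials in the sums $x_{2i-1}+x_{2i}$. These sums have variance $1/6$, so the terms of degree above $r$ have total squared norm at most $6^{-r}$. Such functions can therefore be learned to any fixed mean squared error from $\mathrm{poly}(d)$ examples.

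A deterministic lower bound in an average norm would not decide the matter either. Monotone functions require $2^{\Omega(d)}$ deterministic evaluations [3], yet $\exp(\tilde O(\sqrt d))$ random examples suffice for any fixed error [4, 5].

This leaves three questions, which to our knowledge were open. *i)* Do random examples give a similar saving for $\mathcal F_d$, so that $\exp(d^{a})$ of them suffice for some $a<1$? *ii)* How much better than the zero predictor can one do with a given number of examples? *iii)* Is the problem *weakly tractable*, meaning that $\ln n(\epsilon^2,d)=o(d+1/\epsilon)$?

**Our Contributions.** Throughout, $\Gamma=\exp\sqrt{\ln d\,\ln\ln d}$, so $\Gamma=d^{o(1)}$.

1. We prove $R^{\rm lin}(n,d)\ge 1-\Gamma^9\sqrt{(\ln n)/d}$. Hence every fixed error $\alpha<1$ requires $\exp(d^{1-o(1)})$ examples, and the answer to *i)* is no. The same bound applies to the size of ReLU networks that approximate $\mathcal F_d$ in mean square.
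2. We show that a projection estimator matches this advantage up to a factor $d^{o(1)}$, which answers *ii)*.
3. We prove that error of order $1/(d\ln d)$ requires $2^{\Omega(d)}$ examples, so the answer to *iii)* is no.

| Result | Error | Algorithms | Lower bound |
|---|---|---|---|
| [1] | uniform, below $1$ | deterministic | $2^{\lfloor d/2\rfloor}$ |
| [2] | uniform, small constant | randomized | $2^{\Omega(d)}$ |
| **This paper** | mean square, any constant below $1$ | randomized | $\exp(d^{1-o(1)})$ |
| **This paper** | mean square, order $1/(d\ln d)$ | randomized | $2^{\Omega(d)}$ |

*Table 1: Number of observations needed for $\mathcal F_d$. In every row $2^{O(d)}$ suffice.*

We do not decide whether the $o(1)$ can be removed at fixed error; Section 7 discusses this. All proofs are in the Appendix, and constants are not optimized.

## 2 Related Works

The class $\mathcal F_d$ comes from information-based complexity. Whether its deterministic integration needs exponentially many points is Open Problem 2 of [6], and neighbouring classes are treated in [7, 8]. The survey [9] lists that problem as open. A manuscript whose title announces a positive answer is cited in [10]; we know it only through that citation and do not use it. Bounds of this type construct a bad function after the sample points are fixed. They do not transfer to random examples, from which the integral can be estimated at a dimension-free rate.

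Our construction combines several known ideas. Sums over blocks of variables are used in [1]. Viewing the acceptance probability of an algorithm as a bounded polynomial is the polynomial method [11], which was used to construct noise-tolerant polynomials in [12]. Stabilizing a choice by shared randomness is correlated sampling [13]. It underlies the rounding scheme of Kindler, O'Donnell, Rao and Wigderson [14], the closest geometric predecessor of our partition. We use its Gumbel-max form, which was combined with beam search for a different purpose in [15]. Correcting noisy local information through noisy information about groups recalls Gallager's protocol [16]. The new ingredient here is a tree of Gumbel perturbations whose scale drops by only a logarithmic factor per level, however large the branching.

The first upper bound in Section 5 adapts the surface-area argument of [17], and the second is the standard Taylor argument (see [7, 8]). Section 6 uses a Gaussian prior, as in [2], on tensor-product trigonometric features of the kind used in [18].

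## 3 Preliminaries

**Trigonometric polynomials.** A trigonometric polynomial of period $P$ is a finite linear combination of functions $e^{i\langle\gamma,x\rangle}$ with $\gamma\in\frac{2\pi}{P}\mathbb Z^d$. It has *bandwidth* at most $B$ if all its frequencies satisfy $\|\gamma\|_\infty\le B$. Applying Bernstein's classical inequality to one variable at a time gives the following.

**Lemma 1.** *If $g$ has bandwidth at most $1$, then $\sup_{\mathbb R^d}|\partial^\nu g|\le\sup_{\mathbb R^d}|g|$ for every $\nu$.*

We also need a Jackson-type kernel.

**Lemma 2.** *Let $w>0$, let $\lambda\ge1$ and $M\ge2$ be integers, and let $P=Mw$. There is a univariate trigonometric polynomial $K\ge0$ of period $P$ and bandwidth at most $2\pi\lambda/w$, with integral $1$ over a period and $\int_{-w}^wK\ge1-4^{1-\lambda}$.*

**Noisy measurements.** Given $w$ and $\lambda$, take this kernel with $M=\lceil d/w\rceil+2$, so that $P\ge d+2w$.

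**Definition 1.** Let $a\in\{-1,0,1\}^d$ and $x\in\mathbb R^d$. A *measurement* of $\langle a,x\rangle$ returns a fresh random $y\in[-P/2,P/2)$ with density $K(\langle a,x\rangle-y)$. It *touches* the coordinates $i$ with $a_i\ne0$. It is *accurate* if $|y-\langle a,x\rangle|\le w$.

For $x\in Q$ we have $|\langle a,x\rangle|\le d/2$, so a measurement is accurate with probability at least $1-4^{1-\lambda}$. Measurements are only a device for defining smooth functions, as the next lemma shows. They are unrelated to the learner's observations.

**Lemma 3.** *Consider a deterministic procedure that accesses $x$ through a fixed number of adaptively chosen measurements and has finitely many outputs. Suppose that in every run each coordinate is touched at most $w/(2\pi\lambda)$ times. Let $p_j(x)$ be the probability of output $j$. Then for all $\xi_j\in[-1,1]$, the function $\sum_j\xi_jp_j$ and all its partial derivatives are bounded by $1$ on $\mathbb R^d$.*

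**Our settings.** From now on $d$ is at least a sufficiently large absolute constant. All procedures are measurable. In lower bounds we assume $|\hat f|\le1$, since clipping never increases the error on $\mathcal F_d$. We also assume that a learner is defined for every sequence of real answers, extending it arbitrarily if necessary. Information is measured in nats.

## 4 Constant Error Case

### 4.1 A Smooth Partition with Small Cells

The main step is to show that a function in $\mathcal F_d$ can take nearly arbitrary values on a very large number of cells that together cover most of the cube.

**Theorem 2.** *Let $0<\theta\le\frac12$, and suppose that $k:=\theta^2d/\Gamma^{15}\ge1$. There are $N\le2^d$ functions $p_j:\mathbb R^d\to[0,1]$ with sum $1$, and disjoint measurable sets $A_j\subseteq Q$, such that:*

1. *for every $\xi\in[-1,1]^N$, the function $f_\xi=\sum_j\xi_jp_j$ and all its partial derivatives are bounded by $1$ on $\mathbb R^d$;*
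2. *$\mu(A_j)\le e^{-k}$ for every $j$;*
3. *$\mu(\bigcup_jA_j)\ge1-2\theta$, and $p_j\ge1-\theta$ on $A_j$.*

By Lemma 3, we need a measuring procedure whose output is almost determined by $x$, but which gives no single output on much of the cube.

A first attempt is to split the coordinates into $m$ blocks of size $b$ and output the measured sign of each block sum. Each sign is wrong with probability about $b^{-1/2}$. Getting all of them right needs $b\gtrsim m^2$, which allows only $m\approx d^{1/3}$.

To do better, we use the fact that a long signed sum costs no more per coordinate than a short one. We arrange the blocks in a tree, keep a few candidate sign patterns at each node, and measure each candidate afresh. Random offsets ensure that a few candidates are enough.

**Parameters.** Set
$$\lambda=\lceil4\log_2d\rceil,\qquad q=8\lambda,\qquad t=\lceil\Gamma\rceil,\qquad L_0=\Big\lceil\sqrt{\ln d/\ln\ln d}\Big\rceil,$$
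$$w=2\pi\lambda qL_0,\qquad b=\big\lceil48\,(2tw\lambda^{L_0}/\theta)^2\big\rceil .$$
Let $L$ be the largest integer with $t^Lb\le d$, and put $m=t^L$. Appendix B checks that $1\le L\le L_0$ and $m\ge11k$. For $0\le\ell\le L$ define
$$\tau_\ell=\lambda^{L-\ell}\cdot 2tw/\theta .$$

**Scores.** Choose $m$ disjoint blocks of $b$ coordinates, and let $u_i$ be the sum of the coordinates of $x$ in block $i$. The blocks are the leaves of a complete $t$-ary tree, with leaves at height $0$ and the root at height $L$. Let $I_v$ be the set of leaves below a node $v$. A *candidate* at $v$ is a vector $\omega\in\{\pm1\}^{I_v}$, and $\omega_c$ denotes its restriction to a child $c$.

A *table* assigns a number $E_v(\omega)>0$ to every candidate at every internal node. Given a table, the score at a leaf $i$ is $S_i(\omega)=\omega u_i$. At a node $v$ of height $\ell\ge1$ it is
$$S_v(\omega)=\sum_{c\text{ child of }v}S_c(\omega_c)-\tau_\ell\ln E_v(\omega).\tag{1}$$
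Thus $S_v(\omega)$ equals $\sum_{i\in I_v}\omega_iu_i$ plus an offset that does not depend on $x$. A single measurement therefore estimates it.

> **Algorithm 1: Noisy Beam Search**
>
> **Input:** a fixed table, and measurement access to $x\in\mathbb R^d$.
>
> 1. Set $B_i=\{-1,1\}$ for every leaf $i$.
> 2. For each internal node $v$, in order of increasing height:
>    - For each child $c$ and each $\omega\in B_c$, estimate $S_c(\omega)$ by one fresh measurement.
>    - Substitute these estimates into (1) to obtain $\hat S_v(\omega)$ for all $\omega\in\prod_cB_c$.
>    - Let $B_v$ consist of the $q$ candidates with largest $\hat S_v$, or all of them if there are fewer. Break ties lexicographically.
> 3. Output the best candidate at the root.

For a node $v$ of height $\ell\ge0$, write $\mathrm{gap}_v(\omega)=\max S_v-S_v(\omega)$ and
$$\Lambda_v=\{\omega:\mathrm{gap}_v(\omega)\le\tau_\ell\ln2\}.$$

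**Definition 2.** A point $x$ is *good* for a table if the following hold.

- (G1) At each internal node, of height $\ell$, at most $q$ candidates have gap at most $\tau_\ell\ln4$.
- (G2) At each internal node $v$, we have $\Lambda_v\subseteq\prod_c\Lambda_c$.
- (G3) Exactly one candidate at the root has gap at most $2tw$. We call it $J(x)$.

**Lemma 4.** *Fix $x\in Q$, and draw the table entries independently from the exponential distribution with mean $1$. Then $x$ is good with probability at least $1-2\theta$.*

**Lemma 5.** *If $x\in Q$ is good for a table, then Algorithm 1 outputs $J(x)$ with probability at least $1-\theta$.*

Theorem 2 follows by fixing a suitable table and taking the level sets of $J$ as the cells.

### 4.2 Lower Bounds

Now assign a random sign to each cell. To beat the zero predictor, a learner needs information about the signs of a substantial part of the cube. This gives our main result.

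**Theorem 3.** *For every $n\ge2$,*
$$R(n,d)\ \ge\ R^{\rm lin}(n,d)\ \ge\ 1-\Gamma^9\sqrt{\frac{\ln n}{d}} .$$

The same functions are hard to represent, even when they are completely known.

**Corollary 1.** *Let $\mathcal H$ be a class of measurable functions on $Q$ with pseudo-dimension at most $V$, where $V\ge2$. Some $f\in\mathcal F_d$ satisfies $\|f-h\|^2\ge1-\Gamma^9\sqrt{(\ln V)/d}$ for all $h\in\mathcal H$.*

ReLU networks with at most $W$ units embed in one fully connected acyclic architecture, which has pseudo-dimension $\mathrm{poly}(W,d)$ [19]. So approximating every member of $\mathcal F_d$ to a fixed mean squared error below $1$ needs $\exp(d^{1-o(1)})$ units, at any depth.

## 5 Learning Algorithms

Let $U\subseteq L_2(\mu)$ have orthonormal basis $e_1,\dots,e_D$. The *projection estimator* is
$$\hat f=\sum_{l=1}^D\Big(\frac1n\sum_{j=1}^nY_je_l(X_j)\Big)e_l ,$$
where $Y_j$ is the label of $X_j$. We apply it to low-frequency cosines and to low-degree polynomials.

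**Theorem 4.** *The following bounds hold. They remain valid for noisy labels $Y_j\in[-1,1]$ with $\mathbb E[Y_j\mid X_j]=f(X_j)$.*

1. *If $(d+1)^2\le n\le e^d$, then $R(n,d)\le1-\frac1{32}\sqrt{\frac{\ln n}{d\ln d}}$.*
2. *For every $n\ge1$, $R(n,d)\le4^{-d}+8^d/n$.*

Theorems 3 and 4 together give the following.

**Corollary 2.** *For fixed $\alpha\in(0,1)$ and all large $d$,*
$$(1-\alpha)^2\,d\,\Gamma^{-18}\ \le\ \ln n(\alpha,d)\ \le\ d\ln8+\ln(2/\alpha).$$
*For fixed $a\in(0,1)$ and $n=\lceil\exp(d^a)\rceil$, we have $1-R(n,d)=d^{-(1-a)/2+o(1)}$.*

## 6 Small Error Case

When the error is inverse polynomial in $d$, a random trigonometric polynomial gives a fully exponential bound.

**Theorem 5.** *If $n\le\frac12(1.08)^d$, then $R^{\rm lin}(n,d)\ge\dfrac1{64\,d\ln(7d)}$.*

Taking $\epsilon^2$ to be half of this value gives $1/\epsilon=o(d)$ and $\ln n(\epsilon^2,d)=\Omega(d)$. Hence the problem is not weakly tractable.

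## 7 Conclusion and Discussion

At any fixed nontrivial error, learning $\mathcal F_d$ takes $\exp(d^{1-o(1)})$ examples. Neither exact labels nor adaptive linear queries lower the exponent.

It remains open whether the sample complexity at fixed error is $2^{\Theta(d)}$ or $2^{o(d)}$. A better version of Theorem 2 cannot prove the former, because of the following limit on the size of a cell.

**Proposition 1.** *Let $p:\mathbb R^d\to[0,1]$ have all partial derivatives bounded by $1$. Suppose that $p\ge\frac12$ on a set $A\subseteq Q$ with $\mu(A)=e^{-k}$, and that $\int p\,d\mu\le2\mu(A)$. Then $k=O(d/\ln^2d)$.*

Any partition with properties 1 and 3 of Theorem 2 and $\theta\le\frac14$ contains such a pair $(p_j,A_j)$, since $\sum_j\int p_j\,d\mu=1\le2\sum_j\mu(A_j)$. Thus a loss of at least order $\ln^2d$ is unavoidable in Theorem 2. We do not know whether a learner can exploit this.

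## References

[1] E. Novak and H. Woźniakowski. Approximation of infinitely differentiable multivariate functions is intractable. *J. Complexity*, 2009.

[2] R. J. Kunsch. Bernstein numbers and lower bounds for the Monte Carlo error. In *Monte Carlo and Quasi-Monte Carlo Methods*, Springer, 2016.

[3] A. Hinrichs, E. Novak and H. Woźniakowski. The curse of dimensionality for the class of monotone functions and for the class of convex functions. *J. Approx. Theory*, 2011.

[4] N. Bshouty and C. Tamon. On the Fourier spectrum of monotone functions. *J. ACM*, 1996.

[5] R. J. Kunsch. The difficulty of Monte Carlo approximation of multivariate monotone functions. *J. Approx. Theory*, 2019.

[6] E. Novak and H. Woźniakowski. *Tractability of Multivariate Problems, Volume I*. EMS, 2008.

[7] A. Hinrichs, E. Novak, M. Ullrich and H. Woźniakowski. The curse of dimensionality for numerical integration of smooth functions II. *J. Complexity*, 2014.

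[8] J. Vybíral. Weak and quasi-polynomial tractability of approximation of infinitely differentiable functions. *J. Complexity*, 2014.

[9] D. Krieg and M. Ullrich. Approximation of functions: optimal sampling and complexity. arXiv:2602.02066, 2026.

[10] E. Novak and E. Sengelen Sevim. Optimal quadrature and the curse of dimensionality for a Veronese class. arXiv:2611.21004, 2026.

[11] R. Beals, H. Buhrman, R. Cleve, M. Mosca and R. de Wolf. Quantum lower bounds by polynomials. *J. ACM*, 2001.

[12] H. Buhrman, I. Newman, H. Röhrig and R. de Wolf. Robust polynomials and quantum algorithms. *Theory Comput. Syst.*, 2007.

[13] J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships. *J. ACM*, 2002.

[14] G. Kindler, R. O'Donnell, A. Rao and A. Wigderson. Spherical cubes and rounding in high dimensions. *FOCS*, 2008.

[15] W. Kool, H. van Hoof and M. Welling. Stochastic beams and where to find them. *ICML*, 2019.

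[16] R. Gallager. Finding parity in a simple broadcast network. *IEEE Trans. Inform. Theory*, 1988.

[17] A. Klivans, R. O'Donnell and R. Servedio. Learning geometric concepts via Gaussian surface area. *FOCS*, 2008.

[18] A. Hinrichs, D. Krieg, E. Novak and J. Vybíral. Lower bounds for the error of quadrature formulas for Hilbert spaces. *J. Complexity*, 2021.

[19] P. Bartlett, N. Harvey, C. Liaw and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 2019.

[20] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*, 1995.

[21] R. McCann. A convexity principle for interacting gases. *Adv. Math.*, 1997.

[22] M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 1996.

## Appendix A. Details in Section 3

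**Proof of Lemma 2.** Let
$$K_0(z)=\Big(\frac{\sin(\pi z/w)}{M\sin(\pi z/P)}\Big)^{2\lambda}.$$
This is the $\lambda$-th power of a rescaled Fejér kernel. It has period $P$ and degree $r=\lambda(M-1)$, so its bandwidth is $2\pi r/P\le2\pi\lambda/w$.

Since $K_0\ge0$, each of its $2r+1\le2\lambda M$ Fourier coefficients is at most its mean in absolute value. As $K_0(0)=1$, its integral over a period is at least $P/(2\lambda M)=w/(2\lambda)$.

For $|z|\le P/2$ we have $M|\sin(\pi z/P)|\ge2|z|/w$. Hence
$$\int_{w\le|z|\le P/2}K_0\le2\int_w^\infty\Big(\frac w{2z}\Big)^{2\lambda}dz=\frac{2w\,4^{-\lambda}}{2\lambda-1}.$$
After normalizing $K_0$ to have integral $1$, this tail is at most $\frac{4\lambda}{2\lambda-1}4^{-\lambda}\le4^{1-\lambda}$. ∎

**Proof of Lemma 3.** For every $x\in\mathbb R^d$, the sequence $y$ of answers has density
$$\prod_lK(\langle a_l,x\rangle-y_l),$$
where $a_l$ is determined by $y_1,\dots,y_{l-1}$. Fix $y$. As a function of $x$, this product is a trigonometric polynomial of period $P$. At most $w/(2\pi\lambda)$ factors involve any given coordinate, so its bandwidth is at most $1$.

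Such polynomials form a finite-dimensional vector space, and the coefficients of the product are bounded measurable functions of $y$. Integrating over the sequences $y$ that lead to output $j$ shows that $p_j$ lies in the same space. Finally, $|\sum_j\xi_jp_j|\le\sum_jp_j=1$ on $\mathbb R^d$, so Lemma 1 applies. ∎

## Appendix B. Details in Section 4

We first check the parameters. The assumption $k\ge1$ gives $\theta\ge d^{-1/2}$. For large $d$ we have $t\le2\Gamma$ and $w=O(\ln^3d)\le\Gamma$. Also $\ln\lambda\le2\ln\ln d$ and $L_0\le2\sqrt{\ln d/\ln\ln d}$, so $\lambda^{L_0}\le\Gamma^4$. Therefore
$$b\le768\,\Gamma^{12}/\theta^2+1\le\Gamma^{13}/\theta^2,\qquad \frac d{tb}\ge\frac{\theta^2d}{2\Gamma^{14}}=\frac{\Gamma k}2\ge11k.$$
It follows that $L\ge1$ and $m>d/(tb)\ge11k$. Moreover $L\le\ln d/\ln\Gamma\le L_0$, and hence $b\ge48\tau_0^2$.

### B.1 Proof of Lemma 4

For a node $v$ of height $\ell$, define
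$$\rho_v=\sum_{\omega\notin\Lambda_v}\exp\big(-\lambda\,\mathrm{gap}_v(\omega)/\tau_\ell\big).$$
At a leaf the sum has at most one term, so $\rho_v\le2^{-\lambda}$.

**Exponential clocks.** Let $v$ be an internal node of height $\ell$, and condition on the table entries at its strict descendants. Define the probability distribution
$$\pi_v(\omega)\propto\exp\Big(\sum_cS_c(\omega_c)/\tau_\ell\Big).$$
It is a product distribution over the children. Since $\tau_\ell=\tau_{\ell-1}/\lambda$, its factor at $c$ has weights $\exp(-\lambda\,\mathrm{gap}_c(\cdot)/\tau_{\ell-1})$, and one of these weights equals $1$. Hence
$$\pi_v\Big(\omega\notin\prod_c\Lambda_c\Big)\le\sum_c\rho_c.\tag{2}$$

The variables $T_\omega=E_v(\omega)/\pi_v(\omega)$ are independent exponentials with rates $\pi_v(\omega)$. Their minimum $T_*$ is exponential with mean $1$. By (1), $S_v(\omega)+\tau_\ell\ln T_\omega$ does not depend on $\omega$, so
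$$\mathrm{gap}_v(\omega)=\tau_\ell\ln(T_\omega/T_*).\tag{3}$$
We use memorylessness in the following form. Given the minimizing candidate and $T_*=s$, the other variables $T_\omega-s$ are independent exponentials with rates $\pi_v(\omega)$. In particular, each has density at most $\pi_v(\omega)$.

**The mean of $\rho_v$.** By (3), $\rho_v=\sum_{\omega:T_\omega>2T_*}(T_*/T_\omega)^\lambda$. Given the minimizer and $T_*=s$, its expectation is at most
$$\int_{2s}^\infty(s/r)^\lambda\,dr=\frac{2^{1-\lambda}s}{\lambda-1}\le2^{-\lambda}s .$$
Thus $\mathbb E\rho_v\le2^{-\lambda}$ at every node.

**Conditions (G1) and (G2).** We have $T_*\le\lambda$ except with probability $e^{-\lambda}$.

If $T_*\le\lambda$ and (G1) fails at $v$, then $Z=\#\{\omega:T_\omega\le4\lambda\}$ exceeds $q=8\lambda$. The variable $Z$ is a sum of independent indicators with total mean at most $4\lambda$. Therefore
$$\Pr[Z>8\lambda]\le e^{-8\lambda}\,\mathbb Ee^Z\le e^{-8\lambda+4(e-1)\lambda}\le e^{-\lambda}.$$

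If $T_*\le\lambda$ and (G2) fails at $v$, then some $\omega\notin\prod_c\Lambda_c$ has $T_\omega\le2\lambda$. By a union bound and (2), this has conditional probability at most $2\lambda\sum_c\rho_c$. Its unconditional probability is thus at most $2\lambda t2^{-\lambda}$.

There are at most $d$ internal nodes, and $t\le d$ and $2^{-\lambda}\le d^{-4}$. So (G1) or (G2) fails somewhere with probability at most
$$d\,(2+2\lambda d)\,d^{-4}\le1/d\le\theta.$$

**Condition (G3).** Since $2tw=\theta\tau_L$, by (3) this condition says that at the root every clock other than the minimum exceeds $e^\theta T_*$. By memorylessness, its probability is at least
$$\mathbb E\exp\big(-(e^\theta-1)T_*\big)=e^{-\theta}\ge1-\theta.$$
The total failure probability is at most $2\theta$. ∎

### B.2 Proof of Lemma 5

The algorithm makes at most $q$ measurements for each of at most $2d$ non-root nodes. All are accurate except with probability at most $2dq\,4^{1-\lambda}\le\theta$. Assume that they are. At each internal node $v$, every estimate $\hat S_v(\omega)$ then differs from $S_v(\omega)$ by at most $tw$, because it uses $t$ fresh measurements.

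We show by induction on the height that $\Lambda_v\subseteq B_v$. This is clear at the leaves. Let $v$ have height $\ell\ge1$ and let $\omega\in\Lambda_v$. By (G2) and the induction hypothesis, $\omega\in\prod_cB_c$. Any $\omega'\in\prod_cB_c$ with $\hat S_v(\omega')\ge\hat S_v(\omega)$ satisfies
$$\mathrm{gap}_v(\omega')\le\tau_\ell\ln2+2tw\le\tau_\ell\ln4,$$
since $2tw=\theta\tau_L\le\tau_\ell/2$. By (G1) there are at most $q$ such candidates, including $\omega$ itself. Hence $\omega\in B_v$.

In particular $J(x)$ survives at the root. By (G3), its true score exceeds all others by more than $2tw$. It therefore has the largest estimated score and is the output. ∎

### B.3 Proof of Theorem 2

By Lemma 4 and Fubini's theorem, there is a table whose good points have measure at least $1-2\theta$. Fix it. For $\omega\in\{\pm1\}^m$, let $p_\omega(x)$ be the probability that Algorithm 1 outputs $\omega$, and let
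$$A_\omega=\{x\in Q:\ x\text{ is good and }J(x)=\omega\}.$$
There are $N=2^m\le2^d$ indices. Property 3 follows from Lemma 5.

A coordinate belongs to at most $L$ non-root nodes. It is therefore touched at most $qL\le qL_0=w/(2\pi\lambda)$ times in every run, whatever the answers are. Lemma 3 gives property 1.

For property 2, let $x\in A_\omega$. Then $\omega\in\Lambda_{\rm root}$, and applying (G2) down the tree gives $\omega_i\in\Lambda_i$ at every leaf. Hence
$$\omega_iu_i\ge-\tfrac12\tau_0\ln2>-\tau_0\qquad\text{for all }i.$$
Under $\mu$ the $u_i$ are independent and symmetric, with $\mathbb Eu_i^2=b/12\ge4\tau_0^2$ and $\mathbb Eu_i^4\le3(\mathbb Eu_i^2)^2$. The Paley–Zygmund inequality gives $\Pr[|u_i|\ge\tau_0]\ge\frac9{16}\cdot\frac13=\frac3{16}$. By symmetry, $\Pr[\omega_iu_i>-\tau_0]\le\frac{29}{32}$. Thus
$$\mu(A_\omega)\le(29/32)^m\le e^{-m/11}\le e^{-k}.\qquad∎$$

### B.4 Proofs of Theorem 3 and Corollary 1

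Take a partition from Theorem 2. For $h:Q\to[-1,1]$ and $\sigma\in\{\pm1\}^N$, define
$$\Delta(h,\sigma)=\sum_j\int_{A_j}(h-\sigma_j)^2\,d\mu\in[0,4].$$

**Lemma 6.**

*(a) If $\xi\in[-1,1]^N$ and $\|\xi-\sigma\|_\infty\le2\theta$, then $\|h-f_\xi\|^2\ge\Delta(h,\sigma)-16\theta$.*

*(b) If $\sigma$ is uniform and $h$ is determined by a random variable $Y$, then $\mathbb E\Delta(h,\sigma)\ge1-2\theta-2e^{-k}I(\sigma;Y)$.*

*Proof.* (a) On $A_j$ we have $|f_\xi-\sigma_j|\le|\xi_j-\sigma_j|+2(1-p_j)\le4\theta$. For $|h|\le1$, the map $z\mapsto(h-z)^2$ is $4$-Lipschitz on $[-1,1]$. Integrate over the cells.

(b) Let $z_j=\mathbb E[\sigma_j\mid Y]$. The conditional mean minimizes squared error, so
$$\mathbb E\Delta(h,\sigma)\ge\sum_j\mu(A_j)(1-\mathbb Ez_j^2).$$
Pinsker's inequality gives $\mathbb Ez_j^2\le2I(\sigma_j;Y)$. Independence of the signs gives $\sum_jI(\sigma_j;Y)\le I(\sigma;Y)$. Now use properties 2 and 3 of the partition. ∎

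**Proof of Theorem 3.** Put $\theta=\Gamma^8\sqrt{(\ln n)/d}$. We must show that the risk is at least $1-\Gamma\theta$, so we may assume $\theta\le\frac12$. Theorem 2 applies with $k=\Gamma\ln n$. Since $\Gamma/\ln d\to\infty$ and $n\ge2$,
$$2e^{-k}nd=2d\,n^{1-\Gamma}\le2d\,2^{1-\Gamma}\le d^{-1/2}\le\theta.\tag{4}$$

One exact real answer could reveal every sign, so we perturb the signs slightly. Let $\sigma$ be uniform, let $\zeta$ be an independent standard Gaussian vector in $\mathbb R^N$, and set
$$\xi=(1-\theta)\sigma+s\zeta,\qquad s^2=\theta^3/N.$$
By Markov's inequality, the event $\mathcal E=\{s\|\zeta\|_2\le\theta\}$ has probability at least $1-\theta$. On $\mathcal E$ we have $\xi\in[-1,1]^N$ and $\|\xi-\sigma\|_\infty\le2\theta$, and in particular $f_\xi\in\mathcal F_d$.

Run the learner on $f_\xi$, without conditioning on $\mathcal E$. Let $Y$ consist of its random seed and its $n$ answers. Each answer has the form $\langle a_l,\xi\rangle$, where $a_l\in\mathbb R^N$ is determined by the seed and the earlier answers.

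If $a_l$ lies in the span of the earlier vectors, its answer carries no new information. Otherwise, given the past, the answer is equivalent to $\langle e_l,\xi\rangle$, where $e_l$ is the normalized component of $a_l$ orthogonal to that span. By induction on $l$, given $\sigma$ and the past, $\zeta$ remains standard Gaussian on the orthogonal complement of the span. So the new observation is a signal $(1-\theta)\langle e_l,\sigma\rangle$, whose square is at most $N$, plus independent $\mathcal N(0,s^2)$ noise. The capacity of the Gaussian channel and the chain rule give
$$I(\sigma;Y)\le\frac n2\ln\Big(1+\frac N{s^2}\Big)\le\frac n2\ln\big(1+4^dd^{3/2}\big)\le nd .$$

By Lemma 6(b) and (4), $\mathbb E\Delta(\hat f,\sigma)\ge1-3\theta$. By Lemma 6(a), the learner's worst-case risk on $\mathcal F_d$ is at least
$$\mathbb E\big[\mathbf 1_{\mathcal E}\|\hat f-f_\xi\|^2\big]\ge\mathbb E\Delta(\hat f,\sigma)-4\Pr[\mathcal E^c]-16\theta\ge1-23\theta\ge1-\Gamma\theta.\qquad∎$$

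**Proof of Corollary 1.** Choose $\theta$ and the partition as above, with $V$ in place of $n$. Clip the members of $\mathcal H$ to $[-1,1]$; this increases neither the pseudo-dimension nor the error. By Haussler's bound [20], a $[-1,1]$-valued class of pseudo-dimension at most $V$ contains a $\theta$-net in $L_1(\mu)$ of size at most $e(V+1)(4e/\theta)^V$. This is at most $e^{Vd}$.

For uniform $\sigma$, let $Y$ be a member of the net that minimizes $\Delta(\cdot,\sigma)$. Then $I(\sigma;Y)\le Vd$. By Lemma 6(b) and (4), there is a $\sigma$ with $\Delta(g,\sigma)\ge1-3\theta$ for every $g$ in the net. Hence $\Delta(h,\sigma)\ge1-7\theta$ for every clipped $h\in\mathcal H$. Lemma 6(a) gives $\|h-f_\sigma\|^2\ge1-23\theta\ge1-\Gamma\theta$. ∎

## Appendix C. Details in Section 5

**Proof of Theorem 4.** Each empirical coefficient of the projection estimator is unbiased and has variance at most $1/n$. Therefore
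$$\mathbb E\|\hat f-f\|^2\le\operatorname{dist}(f,U)^2+\frac{\dim U}n.\tag{5}$$

*Part 1.* Translate the cube to $[0,1]^d$. For an integer $1\le r\le d$, let $U$ be spanned by the products $\prod_i\cos(\pi\nu_ix_i)$ with $\nu\in\mathbb N_0^d$ and $\|\nu\|_1\le r$. Then $\dim U\le(d+1)^r$.

Put $\delta=1-\|f\|^2$, and let $g$ be $2f$ clipped to $[-1,1]$. Pointwise $(f-g)^2\le(1-|f|)^2\le1-f^2$, so $\|f-g\|^2\le\delta$. Almost everywhere we have $\|\nabla g\|_2\le2\sqrt d\,\mathbf 1[|f|\le\frac12]$, and $\mu(|f|\le\frac12)\le4\delta/3$. Hence
$$\int\|\nabla g\|_2\,d\mu\le3\delta\sqrt d.$$

Extend $g$ evenly and $2$-periodically in each variable; the extension is Lipschitz. Let $X$ be uniform on $[-1,1]^d$ and let $Z\sim\mathcal N(0,I/r)$ be independent of $X$. If $g_\nu$ are the coefficients of $g$ in the orthonormal cosine basis, then
$$\mathbb E(g(X+Z)-g(X))^2=2\sum_\nu g_\nu^2\big(1-e^{-\pi^2\|\nu\|_2^2/(2r)}\big)\ge\operatorname{dist}(g,U)^2,$$
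because $\|\nu\|_2^2\ge\|\nu\|_1$. On the other hand, integrating along the segment from $X$ to $X+Z$ and using translation invariance,
$$\mathbb E(g(X+Z)-g(X))^2\le2\,\mathbb E|g(X+Z)-g(X)|\le2\,\mathbb E|\langle\nabla g(X),Z\rangle|\le6\delta\sqrt{d/r}.$$

Thus $\operatorname{dist}(f,U)^2\le2\delta+12\delta\sqrt{d/r}\le A\delta$, where $A=14\sqrt{d/r}$. We also have $\operatorname{dist}(f,U)^2\le\|f\|^2=1-\delta$. Together these give
$$\operatorname{dist}(f,U)^2\le1-\frac1{A+1}\le1-\frac1{15}\sqrt{r/d}.$$

Choose $r=\lfloor\ln n/\ln(d+1)\rfloor-1$. In the stated range of $n$ we have $1\le r\le d$ and $r\ge\ln n/(4\ln d)$. Also $\dim U/n\le1/(d+1)$. For large $d$, the right side of (5) is at most $1-\frac1{16}\sqrt{r/d}$, which proves part 1.

*Part 2.* Let $U$ be the space of polynomials of degree below $2d$, so that $\dim U\le\binom{3d}d\le8^d$. For $x\in Q$, the remainder of the Taylor expansion at $0$ is at most $\|x\|_1^{2d}/(2d)!\le(e/4)^{2d}\le2^{-d}$. Apply (5). ∎

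## Appendix D. Details in Section 6

**Proof of Theorem 5.** Let $\phi(x)=\bigotimes_{i=1}^d(\cos x_i,\sin x_i)$, a unit vector in $\mathbb R^{2^d}$. Let $G(x)=\langle g,\phi(x)\rangle$, where $g$ is a standard Gaussian vector. Then $G$ has period $2\pi$ and bandwidth at most $1$.

Take the periodic grid with $7d$ equally spaced points on each axis. Every point is within $\ell_1$-distance $\frac12$ of the grid. By Lemma 1, $\sup|G|$ is therefore at most twice the maximum of $|G|$ on the grid. Put $a^2=4d\ln(7d)$ and $f=G/(2a)$. A union bound and Lemma 1 show that $f\in\mathcal F_d$ outside an event of probability at most
$$\beta=2(7d)^de^{-a^2/2}=2(7d)^{-d}.$$

The matrix
$$\Sigma=\int\phi\phi^{\top}d\mu=\operatorname{diag}\Big(\frac{1+\sin1}2,\frac{1-\sin1}2\Big)^{\otimes d}$$
has trace $1$ and operator norm at most $(1.08)^{-d}$. Given the learner's seed and its $n$ adaptive linear observations, $g$ is Gaussian with covariance $I-\Pi$, where $\Pi$ is an orthogonal projection of rank at most $n$. Therefore
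$$\mathbb E\|\hat f-f\|^2\ge\frac{\mathbb E\operatorname{tr}((I-\Pi)\Sigma)}{4a^2}\ge\frac{1-n(1.08)^{-d}}{4a^2}\ge\frac1{32\,d\ln(7d)}.$$

Since $|\hat f|\le1$ and $\mathbb E\|f\|^4\le3$, the exceptional event contributes at most $2\beta+2\sqrt{3\beta}$ to the left side. For large $d$ this is less than half of the lower bound, and the theorem follows. ∎

## Appendix E. Details in Section 7

We use two facts about optimal transport. Let $(X,X')$ be an optimal coupling, for the quadratic cost, of a distribution $\eta\ll\mu$ with $\mu$. Let $X_s=(1-s)X+sX'$.

- For $s\in[0,1]$, the law $\eta_s$ of $X_s$ satisfies $\mathrm{KL}(\eta_s\|\mu)\le(1-s)\mathrm{KL}(\eta\|\mu)$. This is the displacement convexity of entropy [21].
- We have $\mathbb E\|X-X'\|_2^2\le\mathrm{KL}(\eta\|\mu)/\pi$. This is the Gaussian inequality $W_2^2\le2\,\mathrm{KL}$ of [22], carried to the cube by the coordinatewise Gaussian distribution function, which is $(2\pi)^{-1/2}$-Lipschitz.

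**Proof of Proposition 1.** We may assume $k\ge\sqrt d$. Take $\eta=\mu(\cdot\mid A)$, so that $\mathrm{KL}(\eta\|\mu)=k$. The variational inequality for relative entropy gives
$$\mathbb E\ln p(X_s)\le(1-s)k+\ln\int p\,d\mu\le\ln2-sk\qquad(0\le s\le1).\tag{6}$$

Fix $(X,X')$, and set $B=k+\|X-X'\|_1$ and $h(s)=p(X_s)$ for $s\in\mathbb R$. Then $|h^{(j)}|\le B^j$ on $\mathbb R$ for every $j$. So $h$ extends to an entire function with $|h(z)|\le e^{B|\operatorname{Im}z|}$. For $y=1/(5B)$, the Taylor series at $0$ gives
$$|h(iy)|\ge\tfrac12-(e^{1/5}-1)\ge\tfrac14.$$

The function $h(z)e^{iBz}$ is bounded and analytic in the upper half-plane. Poisson's inequality at $iy$ therefore reads
$$\ln|h(iy)|-By\le\frac y\pi\int_{\mathbb R}\frac{\ln h(s)}{s^2+y^2}\,ds .$$
Since $\ln h\le0$ on $\mathbb R$ and $y\le1/k$, it follows that
$$\int_0^1\frac{-\ln h(s)}{s^2+k^{-2}}\,ds\le5\pi\big(\ln4+\tfrac15\big)B\le25B.$$

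Now take expectations. By (6), the left side becomes at least
$$\int_0^1\frac{sk-\ln2}{s^2+k^{-2}}\,ds\ge k\ln k-2k.$$
The second transport fact and the Cauchy–Schwarz inequality give $\mathbb EB\le k+\sqrt{dk}$. Hence $\sqrt k\,(\ln k-27)\le25\sqrt d$. As $\ln k\ge\frac12\ln d$, we conclude that $k=O(d/\ln^2d)$. ∎
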